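\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\ct}{\operatorname{ct}}

\title{The Generalized Skew Spectrum\\ without Fast Fourier Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{bellante2025} proved that the doubly-reduced $k$-Spectrum of a graph with $n$ nodes and $d$ orbits has at most $7\binom{7}{k-2}d^k$ non-zero entries and can be computed in $O(d^{k-1}n^3+d^kn^2)$ operations. Their proof relies on a fast Fourier transform on $\Sn/\mathbb{S}_{n-2}$. We give a short proof in which the graph data are never transformed. Each block of the spectrum is a linear combination of seven fixed matrices, supported on at most two rows and columns, and the coefficients are ordinary inner products of $n\times n$ tables. The only representation theory we use is the formula defining Young's orthogonal matrices. The argument returns exactly the same entries, in $O(d^{k-2}n^3+d^kn^2)$ operations and $O(dn^2)$ working space.
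\end{abstract}

\section{Introduction}

A numerical description of a graph should not depend on how its nodes are numbered. Harmonic analysis provides such descriptions: a graph can be viewed as a function on the symmetric group, and renumbering then becomes a translation. The Skew Spectrum \citep{kondor2007,kondor2008} pairs two Fourier transforms so that this translation cancels. Its reduced form consists of $49$ numbers, computable in cubic time.

\citet{bellante2025} extended the construction to graphs carrying $d$ kinds of data, called orbits, and to correlations of order $k$. Their main result, Theorem~6.2, bounds the cost and the size of the resulting \emph{doubly-reduced $k$-Spectrum}, and contains the bounds for the reduced single-orbit and Multi-Orbit Skew Spectra as special cases. Its proof builds Fourier matrices with up to $\Theta(n^2)$ rows by a specialized fast Fourier transform (FFT) and then multiplies them. Only seven numbers survive from each pair of transforms. This suggests a question:
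\begin{quote}
\emph{Can these seven numbers be obtained directly, without constructing either transform?}
\end{quote}

They can, and doing so gives an elementary proof of the full theorem. It has three steps:
\begin{enumerate}
\item \emph{A seven-term formula}: every block is a combination of seven matrices that do not depend on the graph, weighted by inner products of coset averages (Lemma~\ref{lem:seven}).
\item \emph{The averages}: each value of a coset average is a sum over one node (Lemma~\ref{lem:averages}).
\item \emph{The fixed matrices}: their supports and entries can be read off Young's formula (Lemma~\ref{lem:fixed}).
\end{enumerate}
Theorem~\ref{thm:main} follows by adding up the costs. Section~\ref{sec:relationship} compares the argument with earlier work and identifies the ideas it borrows. The appendices give explicit formulas and are not needed for the proof.

\section{Background}

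We recall the setting of \citet{bellante2025}, in which $n\ge4$ and $3\le k\le9$.

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. Permutations compose from right to left, and $H=\mathbb{S}_{n-2}$ is the subgroup of $\Sn$ fixing $n-1$ and $n$. The symbol $\E$ denotes a uniform average, with $x,y,z$ ranging over $\Sn$ and $h,h'$ over $H$. The conjugate transpose is written $\dagger$. Scalar operations, including conjugation and the square roots in (\ref{eq:young}), have unit cost. Sparse matrices are output as lists of entries.

\subsection{Graph functions and double cosets}

A function on $\Sn/H$ is a map $u:\Sn\to\C$ with $u(xh)=u(x)$ for all $h\in H$. Equivalently, $u(x)=u[x(n),x(n-1)]$ for an $n\times n$ table $u[\cdot,\cdot]$, whose diagonal we set to zero. A graph with $d$ orbits is a list $f=(f_1,\dots,f_d)$ of such functions. The inner product
\begin{equation}\label{eq:inner}
\langle u,u'\rangle=\E_x\,\overline{u(x)}\,u'(x)=\frac1{n(n-1)}\sum_{a\ne b}\overline{u[a,b]}\,u'[a,b]
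\end{equation}
costs $O(n^2)$ operations.

The double coset $HzH$ corresponds to the $H$-orbit of the pair $(z(n),z(n-1))$. That orbit is determined by which coordinate, if any, equals $n$, and which equals $n-1$. There are seven possibilities. Table~\ref{tab:cosets} lists the standard representatives $\Gamma=(\gamma_1,\dots,\gamma_7)$ and the orbit sizes $n(n-1)w_t$, where $w_t=|H\gamma_tH|/n!$.

\begin{table}[ht]
\centering
\caption{The double cosets. Here $(a,b,c,e)=(y(n),y(n-1),y(n-2),y(n-3))$.}
\label{tab:cosets}
\medskip
\begin{tabular}{clcc}
\toprule
$t$ & $\gamma_t$ & $u(y\gamma_t)$ & $n(n-1)w_t$\\
\midrule
1 & $()$ & $u[a,b]$ & $1$\\
2 & $(n-1,n)$ & $u[b,a]$ & $1$\\
3 & $(n-2,n-1)$ & $u[a,c]$ & $n-2$\\
4 & $(n-2,n)$ & $u[c,b]$ & $n-2$\\
5 & $(n-2,n-1,n)$ & $u[c,a]$ & $n-2$\\
6 & $(n-2,n,n-1)$ & $u[b,c]$ & $n-2$\\
7 & $(n-3,n-1)(n-2,n)$ & $u[c,e]$ & $(n-2)(n-3)$\\
\bottomrule
\end{tabular}
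\end{table}

\subsection{Young's orthogonal representation}

For each partition of $n$, the irreducible representation $\rho$ acts by orthogonal matrices in an orthonormal basis $v_T$, indexed by the standard tableaux of that shape. Let $\ct_T(p)$ be the column index minus the row index of the entry $p$ of $T$. The matrices are defined on the transpositions $s_p=(p,p+1)$ by Young's formula \citep[see, e.g.,][]{vershik2005}:
\begin{equation}\label{eq:young}
\rho(s_p)v_T=\delta^{-1}v_T+\sqrt{1-\delta^{-2}}\;v_{s_pT},
\qquad \delta=\ct_T(p+1)-\ct_T(p).
\end{equation}
Here $s_pT$ is $T$ with $p$ and $p+1$ exchanged. It is standard unless $\delta=\pm1$, in which case the second term is absent.

Put $\hat u(\rho)=\E_x\,u(x)\rho(x)$ for any $u:\Sn\to\C$, and $\tau=\tau(\rho)=\E_h\,\rho(h)$. Reindexing the average gives $\tau^\dagger=\tau$ and $\tau\rho(h)=\tau$ for $h\in H$.

\subsection{The doubly-reduced $k$-Spectrum}

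\begin{definition}[Doubly-reduced $k$-Spectrum]\label{def:spectrum}
Let $G=(g_1,\dots,g_{k-2})$ be a sublist of $\Gamma$, so that no element repeats. For $I=(i_1,\dots,i_{k-2})\in[d]^{k-2}$ and $i,j\in[d]$, set
\[
r(x)=f_i(x)\prod_{l=1}^{k-2}f_{i_l}(xg_l),
\qquad
B_{G,I,i,j}(\rho)=\bigl(\hat r(\rho)\,\tau\bigr)^\dagger\hat f_j(\rho).
\]
The spectrum consists of the matrices $\hat{\mathcal S}^{(k)}_f(G,\rho)=\bigoplus_{I,i,j}B_{G,I,i,j}(\rho)$, for all $G$ and $\rho$.
\end{definition}

Renumbering the nodes multiplies $\hat r(\rho)$ and $\hat f_j(\rho)$ on the left by the same orthogonal matrix. As in \citet{kondor2007}, this matrix cancels, so every block $B$ is a graph invariant.

\section{A seven-term formula}

For a sublist $G=(g_l)$ of $\Gamma$ and an equally long list $I=(i_l)$ of orbits, define the \emph{coset average}
\[
Q_{G,I}(x)=\E_h\prod_l f_{i_l}(xhg_l).
\]
This is a function on $\Sn/H$. For lists of length one we write $Q_{\gamma_t,j}(x)=\E_h\,f_j(xh\gamma_t)$. Define also the \emph{fixed matrices} $K_t(\rho)=\tau\rho(\gamma_t)\tau$.

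\begin{lemma}[Seven-term formula]\label{lem:seven}
Every block satisfies
\begin{equation}\label{eq:seven}
B_{G,I,i,j}(\rho)=\sum_{t=1}^7w_t\,\bigl\langle f_i\,Q_{G,I},\;Q_{\gamma_t,j}\bigr\rangle\,K_t(\rho),
\end{equation}
where $f_i\,Q_{G,I}$ is the pointwise product.
\end{lemma}

\begin{proof}
For independent uniform $h,h'\in H$, the element $h\gamma_th'$ is uniform on $H\gamma_tH$. Expand the two transforms, put $z=x^{-1}y$, and split the average over $z$ by double cosets:
\begin{align*}
B_{G,I,i,j}(\rho)
&=\E_{x,y}\,\overline{r(x)}\,f_j(y)\,\tau\rho(x^{-1}y)\\
&=\sum_tw_t\,\E_{x,h,h'}\,\overline{r(x)}\,f_j(xh\gamma_th')\,\tau\rho(h)\rho(\gamma_t)\rho(h')\\
&=\sum_tw_t\,\E_x\bigl[\,\overline{r(x)}\,Q_{\gamma_t,j}(x)\bigr]\,K_t(\rho).
\end{align*}
In the last step, $f_j$ absorbs $h'$, the matrix $\tau$ absorbs $\rho(h)$, and $\rho(h')$ averages to $\tau$. Finally, replace $x$ by $xh$ and average over $h$. This leaves $Q_{\gamma_t,j}$ unchanged and turns $r$ into $f_i\,Q_{G,I}$.
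\end{proof}

\section{Computation and complexity}

It remains to evaluate the right side of (\ref{eq:seven}). One lemma handles both arguments of the inner product.

\begin{lemma}[Coset averages]\label{lem:averages}
For any sublist $G$ of $\Gamma$ and any $I$, the table of $Q_{G,I}$ can be computed in $O(n^3)$ operations and $O(n^2)$ space.
\end{lemma}

\begin{proof}
Fix $x$ with $(x(n),x(n-1))=(a,b)$ and let $y=xh$. Then $(c,e)=(y(n-2),y(n-3))$ is a uniform pair of distinct nodes outside $\{a,b\}$. By Table~\ref{tab:cosets}, the factors of $\prod_lf_{i_l}(yg_l)$ depend only on $a,b,c$, apart from at most one factor $u[c,e]$, which comes from $\gamma_7$. The average of that factor over $e\notin\{a,b,c\}$ is
\begin{equation}\label{eq:row}
\frac{R_c-u[c,a]-u[c,b]}{n-3},\qquad R_c=\sum_{e=1}^n u[c,e].
\end{equation}
Compute the row sums $R_c$ once. Each value $Q_{G,I}[a,b]$ is then an average of $n-2$ terms, one for each $c$, and each term costs $O(1)$ operations.
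\end{proof}

Call a standard tableau \emph{flat} if its first row contains $1,\dots,n-2$. Placing the two remaining entries gives exactly five flat tableaux: two of shape $(n-1,1)$, and one of each shape $(n)$, $(n-2,2)$, $(n-2,1,1)$.

\begin{lemma}[Fixed matrices]\label{lem:fixed}
An entry of $K_t(\rho)$ vanishes unless its row and column are both flat. Over all $\rho$, this leaves $2^2+1+1+1=7$ positions, the same for every $t$. The entries in these positions can be computed in $O(1)$ operations.
\end{lemma}

\begin{proof}
If $T$ is flat, then by (\ref{eq:young}) the generators $s_1,\dots,s_{n-3}$ of $H$ fix $v_T$, so $\tau v_T=v_T$. Otherwise the second row of $T$ starts with some $p+1\le n-2$, and the first row starts with $1,\dots,p$. Thus $s_p\in H$ and $\delta=-p$. Applying $\tau$ to (\ref{eq:young}) gives
\[
(1+p^{-1})\,\tau v_T=\sqrt{1-p^{-2}}\;\tau v_{s_pT}.
\]
The right side is zero if $p=1$. For $p>1$ it is zero by induction on $p$, since the second row of $s_pT$ starts with $p$. Hence $\tau$ is the coordinate projection onto the flat tableaux, and $K_t(\rho)$ retains just the entries of $\rho(\gamma_t)$ with flat row and column.

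Each $\gamma_t$ moves only points among $n-3,\dots,n$, so it is a product of at most six adjacent transpositions. For flat $T$, formula (\ref{eq:young}) therefore expands $\rho(\gamma_t)v_T$ into at most $2^6$ terms. Every tableau that occurs is specified by its at most two entries below the first row, so each term costs $O(1)$ operations.
\end{proof}

We can now prove Theorem~6.2 of \citet{bellante2025}, with one factor of $d$ fewer in the cubic term.

\begin{theorem}[Doubly-reduced $k$-Spectrum]\label{thm:main}
The doubly-reduced $k$-Spectrum of any $f:\Sn/\mathbb{S}_{n-2}\to\C^d$ has at most $7\binom7{k-2}d^k$ non-zero entries. It can be computed in $O(d^{k-2}n^3+d^kn^2)$ operations, and hence in $O(d^{k-1}n^3+d^kn^2)$, using $O(dn^2)$ space besides the output.
\end{theorem}

\begin{proof}
There are $\binom7{k-2}d^k$ choices of $(G,I,i,j)$. By Lemmas~\ref{lem:seven} and~\ref{lem:fixed}, each contributes at most seven non-zero entries over all $\rho$. Compute them as follows.
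\begin{enumerate}
\item Compute and store the fixed matrices and the $7d$ tables $Q_{\gamma_t,j}$.
\item For each $(G,I)$ in turn, compute the table $Q_{G,I}$, output (\ref{eq:seven}) for all $i,j\in[d]$, and discard the table.
\end{enumerate}
Since $k\ge3$ and $\binom7{k-2}\le35$, we build $O(d^{k-2})$ tables, each in $O(n^3)$ operations by Lemma~\ref{lem:averages}. We take $O(d^k)$ inner products, each in $O(n^2)$ operations by (\ref{eq:inner}). Only $O(d)$ tables are held at any time.
\end{proof}

Taking $k=3$ gives the bounds for the reduced Multi-Orbit Skew Spectrum \citep[Theorem~3.2]{bellante2025}. Taking also $d=1$ gives the $49$ features and the cubic bound of \citet{kondor2008}. If these spectra are defined without conjugating the values of $r$, which matters only for complex data, the proof applies with all bars deleted.

\section{Relationship to earlier proofs}\label{sec:relationship}

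The only earlier proof of the general theorem that we know is that of \citet{bellante2025}, which builds on the case $d=1$, $k=3$ of \citet{kondor2008}. It has three components.

\paragraph{Fourier transforms.}
The earlier proof invokes an $O(n^3)$ FFT on $\Sn/H$ and applies it to $O(d^{k-1})$ functions. Lemma~\ref{lem:seven} removes this component altogether, which is our main simplification. Its replacement needs no further algorithm, because the tables $Q_{\gamma_t,j}$ are the one-factor case of averages that must be computed anyway. The lemma combines two standard ideas. One is the convolution theorem, which \citet{kondor2007} uses to relate the Skew Spectrum to the triple correlation. The other is the expansion of a bi-invariant function over double cosets, familiar from Hecke algebras \citep[see][]{diaconis2021}.

\paragraph{Coset averages.}
Our $f_i\,Q_{G,I}$ is the function $s^{(k)}$ of \citet{bellante2025}. Their Appendix~C computes it by a dynamic program with seven families of three-index arrays, verified one at a time, in $O(dn^3+d^{k-1}n^2)$ space. The ideas of conditioning on the image of $n-2$ and of using the row sums (\ref{eq:row}) are taken from there. Lemma~\ref{lem:averages} keeps these two ideas and dispenses with the arrays and their separate verifications.

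\paragraph{Sparsity.}
The support of $\tau$ is classical. In \citet[Appendix~B]{bellante2025} it is derived from the branching rule, Schur orthogonality and paths in the Young lattice. Here it comes from a single recursion. The block with four entries belongs to $(n-1,1)$, in agreement with their Lemma~2.1; their Section~6.1 and Appendix~B assign it to $(n-2,2)$, a slip that does not affect the total.

\medskip
The sharper operation count in Theorem~\ref{thm:main} could also be reached by inserting the linear-time FFT of \citet{clausen2017} into the earlier proof. Our argument obtains it without that result.

\section{Conclusion}

The doubly-reduced $k$-Spectrum can be computed from averages over one node, inner products of tables, and a constant amount of data about Young's matrices. Both its size and its cost follow from the identity (\ref{eq:seven}).

\paragraph{Future directions.}
The proof of Lemma~\ref{lem:seven} works for any subgroup of a finite group, with one term per double coset. For hypergraph functions on $\Sn/\mathbb{S}_{n-q}$, the main question is therefore how quickly the coset averages can be evaluated. We have not compared running times experimentally.

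\appendix

\section{The coset averages as matrix products}

Rooted subgraph counts are commonly expressed through matrix operations \citep[see, e.g.,][]{maugis2017}. The same device makes Lemma~\ref{lem:averages} explicit and faster.

\begin{proposition}[Matrix form]
Suppose that $n\times n$ matrices can be multiplied in $\mu(n)\ge n^2$ operations. Then the doubly-reduced $k$-Spectrum can be computed in $O(d^{k-2}\mu(n)+d^kn^2)$ operations. For $k=3$, $O(d^3n^2)$ operations suffice.
\end{proposition}

\begin{proof}
Let $\circ$ be the entrywise product, and let $N$ have zeros on the diagonal and ones elsewhere. Given $(G,I)$, let $M_t$ be the table of $f_{i_l}$ if $\gamma_t=g_l$, and let $M_t=N$ if $\gamma_t$ is not in $G$. Put $X=M_3\circ M_5^{\mathsf T}$ and $Y=M_4\circ M_6^{\mathsf T}$, and let $D$ be the diagonal matrix of row sums of $M_7$. By Table~\ref{tab:cosets} and (\ref{eq:row}),
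\[
Q_{G,I}=\frac{M_1\circ M_2^{\mathsf T}}{(n-2)(n-3)}\circ\Bigl[\bigl(XD-X\circ M_7^{\mathsf T}\bigr)Y-X\bigl(Y\circ M_7\bigr)\Bigr].
\]
The excluded terms $c=a$ and $c=b$ vanish because $X$ and $Y$ have zero diagonals. Each table thus costs $O(\mu(n))$ operations, which gives the first bound.

Now let $G$ have one element. If it is $\gamma_4$ or $\gamma_6$, then $X=N$ and $XD-X\circ M_7^{\mathsf T}=(n-2)N$. If it is $\gamma_7$, then $X=Y=N$. Otherwise $Y=Y\circ M_7=N$. So each of the two terms in the bracket is a matrix product with a multiple of $N$ as a factor, and row or column sums evaluate it in $O(n^2)$ operations. For $k=3$, all the tables needed are of this kind.
\end{proof}

\section{The fixed matrices explicitly}

Restrict $K_t=K_t(\rho)$ to its flat rows and columns, so that $K_1$ is the identity. For $\rho=(n)$, every $K_t$ equals $1$. For the other shapes, (\ref{eq:young}) gives the following values; for $(n-1,1)$, the tableau with $n$ in the second row comes first.
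\[
\begin{array}{c|cc}
\rho & K_2 & K_3\\ \hline
\rule{0pt}{24pt}(n-1,1) &
\dfrac1{n-1}\begin{pmatrix}-1&\sqrt{n(n-2)}\\ \sqrt{n(n-2)}&1\end{pmatrix} &
\begin{pmatrix}1&0\\0&-1/(n-2)\end{pmatrix}\\[14pt]
(n-2,2) & 1 & -1/(n-2)\\[3pt]
(n-2,1,1) & -1 & -1/(n-2)
\end{array}
\]
The element $\gamma_2$ commutes with $H$, and $\gamma_4=\gamma_2\gamma_3\gamma_2$, $\gamma_5=\gamma_3\gamma_2$, $\gamma_6=\gamma_2\gamma_3$. Hence
\[
K_4=K_2K_3K_2,\qquad K_5=K_3K_2,\qquad K_6=K_2K_3.
\]
Finally, a non-trivial irreducible representation has no non-zero fixed vector, so $\sum_tw_tK_t=\tau\,(\E_z\,\rho(z))\,\tau=0$. For these three shapes, therefore,
\[
K_7=-\frac{K_1+K_2+(n-2)(K_3+K_4+K_5+K_6)}{(n-2)(n-3)}.
\]

\end{document}
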